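\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ux}{\underline x}
\newcommand{\uy}{\underline y}
\newcommand{\uw}{\underline w}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}

\title[The field size in the Bovdi--Geche conjecture]{The optimal order of the field size in the Bovdi--Geche universality conjecture}
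\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A neuron with $n$ inputs over a field of $Q$ elements can realise every $q$-valued function on $N$ points only if $Q\geq q^{N/(n+1)}$. Bovdi and P\'al proved the Bovdi--Geche universality conjecture by an asymptotic count of realisations, which is non-trivial only when $Q>(qN)^{2N}$. We show that the smallest universal field has $q^{\Theta(N/n)}$ elements, with absolute implied constants. More precisely, once the parameters on certain explicit hyperplanes are discarded, the asymptotic count holds for every prime field with $Q\geq q^{CN/n}$, and for every finite field in this range if $C$ may depend on the size of the input alphabets. With these hyperplanes included, the count fails until $Q$ is of order $q^{N/2}$. The main new tool is a bound for multiplicative character sums on a grid whose power saving grows linearly with $n$.
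\end{abstract}
\maketitle

\section{Introduction}

The Bovdi--Geche conjecture asserts that a single neuron over a suitable finite field computes every function between prescribed finite alphabets. It was recently proved by Bovdi and P\'al in \cite{BP}, where its history can be found. In this paper we strengthen their counting theorem far enough to determine how large the field has to be. We begin by recalling the setting.

\begin{defn} Let $n\geq1$, $2\leq k_1\leq\cdots\leq k_n$ and $q\geq2$ be integers, and put $N=k_1\cdots k_n$. We call a finite field $\F$ with $Q$ elements admissible if $k_1,\ldots,k_n$ and $q$ are proper divisors of $Q-1$. Its characteristic is denoted by $p$. Writing $C_k$ for the group of $k$-th roots of unity in $\F$, we put
$$X=C_{k_1}\times\cdots\times C_{k_n},\qquad Y=C_q,\qquad h=(Q-1)/q.$$
A primitive element $\varepsilon\in\F^*$ determines the activation function $\Phi_\varepsilon:\F^*\to Y$, which sends $\varepsilon^a$ to $\varepsilon^{h\lfloor a/h\rfloor}$ for $0\leq a\leq Q-2$.
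\end{defn}

\begin{defn} Let $V=\F^n\times\F$. To $\ux\in X$ we attach the linear form
$$L_{\ux}(\uw,T)=T+x_1w_1+\cdots+x_nw_n$$
on $V$. No two of these forms are proportional. A pair $v=(\uw,T)\in V$ realises $f:X\to Y$ if $L_{\ux}(v)\neq0$ and $\Phi_\varepsilon(L_{\ux}(v))=f(\ux)$ for all $\ux\in X$. We write $R_f$ for the number of such pairs, and we call $(\F,\Phi_\varepsilon)$ universal if $R_f>0$ for every $f$.
\end{defn}

The counting theorem of Bovdi and P\'al \cite[Theorem~1.5]{BP} is the estimate
\begin{equation}\label{eq:BP}
\left|R_f-\frac{Q^{n+1}}{q^N}\right|\leq C_NQ^{n+1/2}(1+\log Q)^N.
\end{equation}
To our knowledge it has not been improved. Even with $C_N=1$ it would give universality only for $Q>(qN)^{2N}$, whereas comparing the number of pairs with the number of functions excludes only $Q<q^{N/(n+1)}$. In most of the range between these two bounds the asymptotic formula is actually false.

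\begin{prop}\label{prop:failure} If $\F$ is admissible and $Q\geq N$, then for every $\varepsilon$ there is an $f$ with
$$R_f\geq\frac{q^{N/2}}{2Q}\cdot\frac{Q^{n+1}}{q^N}.$$
\end{prop}

We will show that this excess comes from a small family of hyperplanes, which depends neither on $f$ nor on $\varepsilon$.

\begin{defn}\label{def:regular} A flat is a subspace of the dual space $V^*$ spanned by some of the $L_{\ux}$. Consider the intersections
$$(\F L_{\ux}+\F L_{\uy})\cap K\qquad(\ux,\uy\in X,\ K\textrm{ a flat})$$
which are one-dimensional, and let $\cH$ be the set of hyperplanes in $V$ that they define. It contains every $\ker L_{\ux}$. Since there are at most $N^{n+1}$ non-zero flats, we have $|\cH|\leq N^{n+3}$. A pair $v\in V$ is regular if it lies on no member of $\cH$. Let $R_f^\circ$ be the number of regular pairs realising $f$, so that
\begin{equation}\label{eq:difference}
0\leq R_f-R_f^\circ\leq N^{n+3}Q^n.
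\end{equation}
\end{defn}

\begin{defn} The additive energy $E(A)$ of a finite subset $A$ of an abelian group is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. Let $\beta$ be the largest number in $[0,1]$ such that $E(C_{k_i})\leq k_i^{3-\beta}$ for every $i$, and set
$$d_0=\max\{1,\lfloor\beta^2n/1000\rfloor\}.$$
\end{defn}

We will see that $\beta$ is bounded away from zero if $k_n$ is bounded, and also if $p\geq k_n^{4/3}$. In both cases $d_0$ has the order of magnitude of $n$.

\begin{thm}\label{thm:counting} There is an absolute constant $C$ with the following property. Let $\F$ be admissible, let $d$ be an integer with $1\leq d\leq d_0$, and put
$$\delta=Q^{-1/2}\left(Cq\Big(1+\frac{\log Q}{N}\Big)\right)^{N/d}.$$
Then for every primitive element $\varepsilon$ and every $f:X\to Y$ we have
$$\left|R_f^\circ-\frac{Q^{n+1}}{q^N}\right|\leq(\delta+\delta^d)\frac{Q^{n+1}}{q^N}.$$
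\end{thm}

By \eqref{eq:difference} the case $d=1$ already gives \eqref{eq:BP}, with $C_N(1+\log Q)^N$ replaced by $(C'(1+N^{-1}\log Q))^N$ for an absolute constant $C'$. The case $d=d_0$ leads to the following

\begin{cor}\label{cor:range} Let $\F$ be admissible. Put $\kappa=1$ if $p\geq k_n^{4/3}$, and $\kappa=\min\{n,(k_n\log k_n)^2\}$ otherwise. There is an absolute constant $C_1$ such that if $Q\geq q^{C_1\kappa N/n}$, then
$$\left|R_f^\circ-\frac{Q^{n+1}}{q^N}\right|\leq2Q^{-1/3}\cdot\frac{Q^{n+1}}{q^N}$$
for all $\varepsilon$ and $f$, and $(\F,\Phi_\varepsilon)$ is universal for every $\varepsilon$.
\end{cor}

\begin{cor}\label{cor:least} Let $Q_{\min}$ be the least cardinality of an admissible field $\F$ such that $(\F,\Phi_\varepsilon)$ is universal for some $\varepsilon$. There is an absolute constant $C_2$ such that for all $n,k_1,\ldots,k_n$ and $q$ we have
$$q^{N/(n+1)}\leq Q_{\min}\leq q^{C_2N/n}.$$
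Moreover every admissible prime field with at least $q^{C_2N/n}$ elements is universal for every $\varepsilon$.
\end{cor}

Thus the $n+1$ parameters of a universal neuron need only a constant times as many bits as the table of values of $f$. For Boolean functions of $n$ variables we get $\log Q_{\min}\asymp2^n/n$, where \eqref{eq:BP} requires $\log Q\gg n2^n$.

\begin{rem} We have not tried to optimise the constants, and $d_0>1$ only when $n$ is large. We do not know whether Corollary~\ref{cor:range} holds with $\kappa=1$ when $k_n$ is unbounded and the characteristic is small. The theorem of \cite{BP} on complex neurons is not considered here.
\end{rem}

As in \cite{BP}, we expand in multiplicative characters and meet sums of $\prod_{\ux}\chi_{\ux}(L_{\ux}(v))$. The Weil bound saves $Q^{1/2}$ in these sums, and on the whole of $V$ not much more can be saved in general. For example, when $X=\{\pm1\}^n$ they include the $2^n$-th powers of Gowers norms of characters. Over prime fields Fouvry, Kowalski and Michel \cite{FKM} save a factor $Q$ in these, and the hyperplane $w_1=0$ shows that this is best possible. We prove that the sum over regular pairs admits a saving of $Q^{d/2}$ as soon as $N/d^2$ of the $\chi_{\ux}$ are non-principal. The remaining tuples of characters are so few that $Q^{1/2}$ suffices for them.

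The saving comes from the vanishing of cohomology in a range of degrees, as in Sawin's work \cite{Sawin}. We reduce this to a local statement by Artin's vanishing theorem, following Cohen, Dimca and Orlik \cite{CDO}. Their theorem and its refinements (see \cite{Xie}) impose non-resonance conditions which our characters need not satisfy, so we establish the local statement by a probabilistic construction instead. The latter is in the spirit of Odlyzko's theorem on spans of random sign vectors \cite{Odlyzko}, and the use of disjoint invertible minors in it goes back to Hal\'asz \cite{Halasz}. Finally, the Fourier expansion of a box costs a logarithm for each point of $X$, which we cannot afford. We avoid this loss by a dyadic decomposition whose total depth is limited, as in Smolyak's sparse grids \cite{Smolyak}.

\begin{cont} Section~2 contains the probabilistic construction, and Section~3 the bound for character sums. In Section~4 we approximate boxes and deduce the results stated above.
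\end{cont}

\section{The structure of flats and additive energy}

\begin{lemma}\label{lem:beta} We always have $\beta\geq1/(2k_n\log k_n)$. If $p\geq k_n^{4/3}$, then $\beta\geq\beta_0$ for an absolute constant $\beta_0>0$.
\end{lemma}

\begin{proof} Let $k$ be one of the $k_i$ and put $\rho(s)=|C_k\cap(C_k+s)|$. Then $E(C_k)=\sum_s\rho(s)^2$, $\rho(0)=k$ and $\sum_s\rho(s)=k^2$. As $p\nmid k$, the set $C_k$ is not invariant under a non-zero translation, so $\rho(s)\leq k-1$ for $s\neq0$. Hence
$$E(C_k)\leq k^2+(k-1)(k^2-k)\leq k^3\Big(1-\frac1{2k}\Big)\leq k^{3-1/(2k\log k)}.$$
For the second claim we use the bound $\rho(s)=O(k^{2/3}+k^2/p)$ for $s\neq0$, which is \cite[Corollary~2]{CZ} applied to the line $x-y=s$ (for prime fields see also \cite{GV}). When $p\geq k^{4/3}$ it gives $E(C_k)=O(k^{8/3})$. This is at most $k^{3-1/4}$ once $k$ exceeds an absolute constant, and the displayed inequality covers the smaller $k$.
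\end{proof}

\begin{defn} A matrix over $\F$ with $t$ rows is doubly invertible if it has two disjoint sets of $t$ columns, each of which forms an invertible matrix. We regard a matrix without rows as doubly invertible.
\end{defn}

\begin{lemma}\label{lem:anticoncentration} Let $G$ be a doubly invertible $t\times r$ matrix, let $k$ be one of the $k_i$, and let $A=C_k$. Then
$$\#\{z\in A^r\mid Gz\in A^t\}\leq k^{r-\beta t/2}.$$
\end{lemma}

\begin{proof} Let $G_1,G_2$ be the two invertible submatrices, and fix the $r-2t$ coordinates of $z$ which belong to neither. Put $P_\nu=G_\nu A^t$, so that $E(P_\nu)=E(A)^t$. We have to count the pairs in $P_1\times P_2$ whose sum lies in a given translate of $A^t$. By the Cauchy--Schwarz inequality their number is at most $(k^tE')^{1/2}$, where $E'$ counts the solutions of $a_1-a_1'=a_2'-a_2$ with $a_\nu,a'_\nu\in P_\nu$. The same inequality gives $E'\leq(E(P_1)E(P_2))^{1/2}\leq k^{(3-\beta)t}$. So there are at most $k^{2t-\beta t/2}$ such pairs, and the claim follows.
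\end{proof}

\begin{lemma}\label{lem:core} Let $W$ be a flat with a basis $\xi_1,\ldots,\xi_s$ chosen from the $L_{\ux}$. Consider the matrix whose rows are the coordinate vectors of all $L_{\uy}\in W$, and assume that no $t$ of its rows form a doubly invertible matrix. Then there is a flat $K\subseteq W$ such that, with $I=\{a\mid\xi_a\notin K\}$, the following hold:
\begin{enumerate}
\item[(i)] $\dim K\leq3t$ and $\dim K+|I|\leq\dim W+t$;
\item[(ii)] every $L_{\uy}\in W\setminus K$ lies in $K+\F\xi_a$ for some $a\in I$.
\end{enumerate}
\end{lemma}

\begin{proof} Let $t'<t$ be the largest integer such that some $t'$ rows form a doubly invertible matrix. Then no $t'+1$ rows do. Choose such $t'$ rows, with sets of columns $J_1,J_2$, and let $K$ be spanned by the corresponding $t'$ forms together with the $\xi_a$ for $a\in J=J_1\cup J_2$. Then $\dim K\leq3t'$ and $|I|\leq s-2t'$, which gives (i).

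Let $L_{\uy}\in W\setminus K$. For $\nu=1,2$ subtract from its row a combination of the chosen rows, so as to get a vector $y^{(\nu)}$ vanishing on $J_\nu$. Then
$$L_{\uy}\equiv\sum_{a\notin J}y_a^{(\nu)}\xi_a\pmod K,$$
so both vectors have a non-zero entry outside $J$. Suppose that $y^{(1)}_a\neq0$ and $y^{(2)}_{a'}\neq0$ for distinct $a,a'\notin J$. Then the chosen rows and the row of $L_{\uy}$ form a doubly invertible matrix, with sets of columns $J_1\cup\{a\}$ and $J_2\cup\{a'\}$, which is impossible. So the two vectors have exactly one non-zero entry outside $J$, and (ii) follows.
\end{proof}

\begin{notn}\label{notn:t} For the rest of this section let $d$ be an integer with $2\leq d\leq\beta^2n/1000$, and put $t=\lceil8d/\beta\rceil$ and $r=6t+d$. Then
\begin{equation}\label{eq:parameters}
d\leq\beta t/8,\qquad r\leq55d/\beta\leq\beta n/12,\qquad 1000d\leq\beta n.
\end{equation}
We call $(\ux_1,\ldots,\ux_{6t})\in X^{6t}$ bad if there are points $\ux_{6t+1},\ldots,\ux_r$ and $\uy_1,\ldots,\uy_t$ of $X$ and a doubly invertible $t\times r$ matrix $G$ such that
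$$\uy_b=\sum_{a=1}^rG_{ba}\ux_a\qquad(1\leq b\leq t).$$
We refer to these data as a witness.
\end{notn}

\begin{lemma}\label{lem:bad} The proportion of bad tuples in $X^{6t}$ is at most $2^{-\beta tn/8}$.
\end{lemma}

\begin{proof} Given a bad tuple and a witness, let $c_i\in C_{k_i}^{r+t}$ be the vector of the $i$-th coordinates of $\ux_1,\ldots,\ux_r,\uy_1,\ldots,\uy_t$. Let $P$ be the set of those $i$ for which $c_i$ is not in the span of $c_1,\ldots,c_{i-1}$. All $c_i$ lie in the graph of $G$, so $|P|\leq r$.

Fix $P$ and an integer $n'\leq n$. We count the sequences $(c_1,\ldots,c_{n'})$ which can occur. For $i\in P$ there are at most $k_i^{r+t}$ choices of $c_i$. Having chosen these vectors for $i\leq n'$, fix one doubly invertible $t\times r$ matrix whose graph contains them; if there is none, then the choice does not occur. This graph contains their span, and hence all of $c_1,\ldots,c_{n'}$. By Lemma~\ref{lem:anticoncentration} there remain at most $k_i^{r-\beta t/2}$ choices for each $c_i$ with $i\notin P$. The sequence determines the first $n'$ coordinates of $\ux_1,\ldots,\ux_{6t}$. So the proportion of tuples having a witness with the given $P$ is at most
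\begin{equation}\label{eq:proportion}
\prod_{i\leq n'}k_i^{e_i},\qquad\textrm{where }e_i=\begin{cases}d+t&\textrm{if }i\in P,\\ d-\beta t/2&\textrm{if }i\notin P.\end{cases}
\end{equation}
Put $\sigma_m=e_1+\cdots+e_m$. By \eqref{eq:parameters} we have
$$\sigma_n\leq-\tfrac38\beta tn+\tfrac32rt\leq-\tfrac14\beta tn.$$
Now choose $n'\in\{1,\ldots,n\}$ so that $\sigma_{n'}$ is minimal. Since the $k_i$ are non-decreasing, summation by parts gives
\begin{align*}
\sum_{i\leq n'}e_i\log k_i
&=\sigma_{n'}\log k_1+\sum_{i=2}^{n'}(\sigma_{n'}-\sigma_{i-1})\log\frac{k_i}{k_{i-1}}\\
&\leq\sigma_{n'}\log k_1\leq-\tfrac14\beta tn\log2.
\end{align*}
For this $n'$ the product in \eqref{eq:proportion} is therefore at most $2^{-\beta tn/4}$. There are at most $2^n\leq2^{\beta tn/8}$ sets $P$, so the claim follows.
\end{proof}

\begin{prop}\label{prop:structure} Let $S\subseteq X$ with $|S|\geq N/d^2$. Then there are linearly independent forms $\xi_1,\ldots,\xi_{6t}\in\{L_{\ux}\mid\ux\in S\}$ with the following property. If $W$ is a flat of dimension at most $r$ containing them, and they are extended to a basis of $W$ chosen from the $L_{\ux}$, then the conclusion of Lemma~\ref{lem:core} holds for this basis.
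\end{prop}

\begin{proof} A subspace of $\F^n$ of dimension at most $6t$ projects injectively to some set of at most $6t$ coordinates. So it contains at most $2^{6t-n}N$ points of $X$, and $2^{6t-n}\leq4^{-d}\leq1/(2d^2)$ by \eqref{eq:parameters}. Choosing points one at a time, we see that the linearly independent tuples in $S^{6t}$ form a proportion at least
$$(2d^2)^{-6t}\geq2^{-12dt}>2^{-\beta tn/8}$$
of $X^{6t}$. By Lemma~\ref{lem:bad} one of them, say $(\ux_1,\ldots,\ux_{6t})$, is not bad. Put $\xi_a=L_{\ux_a}$. If the hypothesis of Lemma~\ref{lem:core} failed for $W$, then the offending $t$ rows, padded with $r-\dim W$ zero columns, would provide a witness.
\end{proof}

\section{Character sums over regular pairs and the vanishing of cohomology}

\begin{notn} For a tuple $\chi=(\chi_{\ux})_{\ux\in X}$ of characters of $\F^*$ let $|\chi|$ be the number of its non-principal members, and put
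$$\Sigma(\chi)=\frac1{Q^{n+1}}\sum_{v\textrm{ regular}}\ \prod_{\ux\in X}\chi_{\ux}(L_{\ux}(v)).$$
Fix a prime $\ell\neq p$ and an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. We take all varieties and cohomology groups over $\overline\F$, and we omit Tate twists. Let $U\subset\A^{n+1}$ be the complement of the hyperplanes in $\cH$. On $U$ we have the lisse sheaf of rank one
$$\cL=\bigotimes_{\ux\in X}L_{\ux}^*\cL_{\chi_{\ux}},$$
where $\cL_{\chi_{\ux}}$ is the Kummer sheaf on $\mathbb G_m$ with trace function $\chi_{\ux}$. For $v\in\A^{n+1}(\overline\F)$ put $X_v=\{\ux\in X\mid L_{\ux}(v)=0\}$, and let $W_v$ be the flat spanned by the $L_{\ux}$ with $\ux\in X_v$. Let $U_v\subseteq\A^{n+1}$ be the complement of those members of $\cH$ which pass through $v$, and let $\cL_v$ be the sheaf $\bigotimes_{\ux\in X_v}L_{\ux}^*\cL_{\chi_{\ux}}$ on $U_v$.
\end{notn}

Besides the standard formalism of $\ell$-adic cohomology we need the following four results.
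\begin{enumerate}
\item[(A)] By the trace formula and Deligne's theorem \cite[3.3.4]{Deligne},
$$Q^{n+1}|\Sigma(\chi)|\leq\sum_iQ^{i/2}\dim H^i_c(U,\cL).$$
\item[(B)] On the complement of $s\geq2$ hyperplanes in $\A^m$, a tensor product of Kummer sheaves pulled back by their equations has total compactly supported Betti number at most $s^{O(m)}$, with an absolute implied constant. This is a special case of \cite[Theorem~12]{Katz}.
\item[(C)] Direct image under an affine open immersion preserves perverse sheaves, and a perverse sheaf on an affine variety has no compactly supported cohomology in negative degrees \cite[\S4.1]{BBD}.
\item[(D)] If a constructible complex $\mathcal G$ on $\A^m$ is equivariant for a linear action of $\mathbb G_m$ with positive weights, then $R\Gamma(\A^m,\mathcal G)$ is isomorphic to the stalk $\mathcal G_0$; see \cite{Springer} or the appendix of \cite{BE}.
\end{enumerate}

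The next lemma detects an affine subspace by additive characters. For a closely related use of this device see \cite{SS}.

\begin{lemma}\label{lem:product} Let $\cF_1,\ldots,\cF_m$ be sheaves on $\A^1$, each the extension by zero of a lisse sheaf of rank one on a dense open set. Assume that at least $m_1$ of them have non-trivial local monodromy at $0$, and let $\cF=\cF_1\boxtimes\cdots\boxtimes\cF_m$. Let $\Pi\subseteq\A^m$ be an affine subspace of dimension $e$, and let $\Pi^\circ$ be the complement of finitely many affine hyperplanes in $\Pi$. Then
$$H^i_c(\Pi^\circ,\cF)=0\qquad\textrm{for }i>e+m-m_1/2.$$
\end{lemma}

\begin{proof} We use induction on the number of hyperplanes, and first let $\Pi^\circ=\Pi$. Write $\Pi$ as the zero set of an affine map $\phi:\A^m\to\A^c$, where $c=m-e$. Let $\cL_\psi$ be a non-trivial Artin--Schreier sheaf, and let $\mathcal G$ be the sheaf $\cF(z)\otimes\cL_\psi(\eta\cdot\phi(z))$ on $\A^m\times\A^c$, with coordinates $(z,\eta)$. Projecting to $\A^m$ we get
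$$H^i_c(\Pi,\cF)\cong H^{i+2c}_c(\A^m\times\A^c,\mathcal G).$$
By the K\"unneth formula, the compactly supported cohomology of $\mathcal G$ on a fibre of the projection to $\A^c$ is a tensor product of complexes $R\Gamma_c(\A^1,\cF_a\otimes\cL_\psi(b_az))$ with $b_a\in\overline\F$. The sheaf $\cL_\psi(b_az)$ is lisse at $0$, so such a complex has no $H^2$ when $\cF_a$ is ramified at $0$. The tensor product therefore vanishes in degrees above $2m-m_1$. By the Leray spectral sequence $H^i_c(\Pi,\cF)=0$ for $i>2m-m_1$. This group also vanishes for $i>2e$, and hence whenever $i$ exceeds the average of these two bounds.

In general let $H$ be one of the hyperplanes, and let $\Pi'$ be the complement of the others. In the exact sequence
$$H_c^{i-1}(\Pi'\cap H,\cF)\longrightarrow H^i_c(\Pi^\circ,\cF)\longrightarrow H^i_c(\Pi',\cF)$$
both outer terms vanish in the stated range by induction, because $\dim H=e-1$.
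\end{proof}

\begin{notn}\label{notn:W0} In the next two statements let $d,t,r$ be as in Notation~\ref{notn:t}, and assume that $|\chi|\geq N/d^2$. Apply Proposition~\ref{prop:structure} to the set of those $\ux$ for which $\chi_{\ux}$ is non-principal, and let $W_0$ be the span of the resulting forms $\xi_1,\ldots,\xi_{6t}$.
\end{notn}

\begin{lemma}\label{lem:local} If $W_v\supseteq W_0$ and $\dim W_v\leq r$, then $H^i_c(U_v,\cL_v)=0$ for $i>2(n+1)-d$.
\end{lemma}

\begin{proof} Take a basis $(\xi_a)$ of $W_v$, a flat $K$ and a set $I$ as provided by Proposition~\ref{prop:structure}, and put $m=|I|$. For every $\uy\in X_v$ with $L_{\uy}\notin K$ write
$$L_{\uy}=c_{\uy}\xi_{a(\uy)}+u_{\uy}\qquad(a(\uy)\in I,\ c_{\uy}\in\F^*,\ u_{\uy}\in K),$$
choosing $a(\uy)=a$, $c_{\uy}=1$ and $u_{\uy}=0$ when $L_{\uy}=\xi_a$. For all the other $\uy$ we have $u_{\uy}\neq0$, as $L_{\uy}$ is not proportional to $\xi_{a(\uy)}$. In that case $u_{\uy}$ spans $(\F L_{\uy}+\F\xi_{a(\uy)})\cap K$, so $\ker u_{\uy}\in\cH$. This hyperplane passes through $v$, since $K\subseteq W_v$. Hence $u_{\uy}$ has no zero on $U_v$. (This is the purpose of Definition~\ref{def:regular}.)

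Let $K'$ be the sum of $K$ and a complement of $W_v$ in $V^*$, and put $b=\dim K'$. By Lemma~\ref{lem:core}(i) we have $b+m\leq n+1+t$. A basis of $K'$ defines a linear surjection $\A^{n+1}\to\A^b$. Let $\Pi$ be its fibre over a closed point, and suppose that $\Pi^\circ=\Pi\cap U_v$ is not empty. The $\xi_a$ with $a\in I$ span $V^*$ modulo $K'$, so they embed $\Pi$ into $\A^m$ as an affine subspace of dimension $n+1-b$.

The forms in $K$ are constant on $\Pi$. So the factors of $\cL_v$ with $L_{\uy}\in K$ are constant sheaves on $\Pi^\circ$, and $\cL_v|_{\Pi^\circ}$ is the restriction of the external product of the sheaves
$$\cF_a=\bigotimes_{a(\uy)=a}\cL_{\chi_{\uy}}(c_{\uy}z+u_{\uy}|_\Pi)\qquad(a\in I),$$
extended by zero to $\A^1$. By the first paragraph, all factors of $\cF_a$ are lisse at $z=0$ except the one with $L_{\uy}=\xi_a$. Hence $\cF_a$ has non-trivial local monodromy at $0$ whenever $a\in I$ and $a\leq6t$. There are at least $3t$ such indices, because $\dim K\leq3t$. By Lemma~\ref{lem:product} the groups $H^i_c(\Pi^\circ,\cL_v)$ vanish for $i>n+1-b+m-3t/2$. By the Leray spectral sequence $H^i_c(U_v,\cL_v)$ vanishes in degrees above
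$$2b+(n+1-b+m-3t/2)\leq2(n+1)-t/2.$$
Since $t/2\geq d$, the claim follows.
\end{proof}

\begin{prop}\label{prop:global} If $\prod_{\ux}\chi_{\ux}$ is principal, then $H^i_c(U,\cL)=0$ for $i>2(n+1)-d$.
\end{prop}

\begin{proof} Let $\iota:\overline U\to\PP^n$ be the inclusion of the image of $U$. We have $U\cong\overline U\times\mathbb G_m$, and by assumption the dual sheaf $\cL^\vee$ is the pull-back of a lisse sheaf $\mathcal M$ on $\overline U$. Put $\cK=R\iota_*\mathcal M$. By Poincar\'e duality and the K\"unneth formula it is enough to show that $H^i(\overline U,\mathcal M)=H^i(\PP^n,\cK)$ vanishes for $i<d$.

First we compute the stalk of $\cK$ at the image $[v]$ of a non-zero vector $v$. By smooth base change it is the stalk at $v$ of the direct image of $\cL^\vee$ under $U\to\A^{n+1}$. In a neighbourhood of $v$ the sets $U$ and $U_v$ coincide, and the factors of $\cL$ with $\ux\notin X_v$ are lisse. So this stalk is isomorphic to $\mathcal G_v$, where $\mathcal G$ is the derived direct image of $\cL_v^\vee$ under $U_v\to\A^{n+1}$. The pair $(U_v,\cL_v)$ is invariant under translation by $v$, and it is equivariant for the action in which $s\in\mathbb G_m$ multiplies by $s^{Q-1}$. By (D) we conclude that
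\begin{equation}\label{eq:stalk}
\cK_{[v]}\cong\mathcal G_v\cong\mathcal G_0\cong R\Gamma(U_v,\cL_v^\vee).
\end{equation}

The zero set of $W_0$ in $\PP^n$ has dimension $n-6t\geq d$. Inside it, the zero set of a flat $W\supset W_0$ with $\dim W\geq r$ is empty or has codimension at least $d$. So there is a linear subspace $Z$ of dimension $d-1$ in the zero set of $W_0$, defined over $\overline\F$, which misses all these finitely many zero sets. Lemma~\ref{lem:local} applies at every closed point of $Z$. By \eqref{eq:stalk} and Poincar\'e duality the stalks of $\cK$ on $Z$ vanish in degrees below $d$. Therefore $H^i(Z,\cK)=0$ for $i<d$.

By (C) the complex $\cK[n]$ is perverse, and $H^i_c(\Omega,\cK)=0$ for $i<n$ on every affine open $\Omega\subset\PP^n$. The set $\PP^n\setminus Z$ is the union of $n-d+1$ affine open sets, whose intersections are also affine. The Mayer--Vietoris sequence shows that $H^i_c(\PP^n\setminus Z,\cK)=0$ for $i<n-(n-d)=d$. Now the exact sequence
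$$H^i_c(\PP^n\setminus Z,\cK)\longrightarrow H^i(\PP^n,\cK)\longrightarrow H^i(Z,\cK)$$
finishes the proof.
\end{proof}

\begin{thm}\label{thm:sums} Put $\Sigma'(\chi)=\Sigma(\chi)-1$ if $|\chi|=0$, and $\Sigma'(\chi)=\Sigma(\chi)$ otherwise. There is an absolute constant $c$ such that, with $D=N^{cn^2}$, we have $|\Sigma'(\chi)|\leq DQ^{-1/2}$ for every $\chi$. If $1\leq d\leq d_0$ is an integer and $|\chi|\geq N/d^2$, then
$$|\Sigma'(\chi)|\leq DQ^{-d/2}.$$
\end{thm}

\begin{proof} By (B) and the bound $|\cH|\leq N^{n+3}$ we can choose $c$ so that $D$ exceeds both $|\cH|$ and $\sum_i\dim H^i_c(U,\cL)$. If $|\chi|=0$, then $|\Sigma'(\chi)|\leq|\cH|/Q$. Otherwise $\cL$ is ramified along some $\ker L_{\ux}$, so $H_c^{2(n+1)}(U,\cL)=0$. By (A) this proves the first bound, and also the second one for $d=1$.

Now let $d\geq2$. If $\prod_{\ux}\chi_{\ux}$ is not principal, then $\Sigma(\chi)=0$, because the set of regular pairs is stable under multiplication by $\F^*$. If it is principal, then the bound follows from (A) and Proposition~\ref{prop:global}.
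\end{proof}

\section{The counting theorem and the approximation of boxes}

\begin{notn} Put $\lambda=1+N^{-1}\log Q$ and $B=\{1,\varepsilon,\ldots,\varepsilon^{h-1}\}$, so that $\Phi_\varepsilon^{-1}(y)=yB$ for $y\in Y$. For a function $\Psi$ on $(\F^*)^m$ we write $\EE\Psi$ for its mean and $\Psi=\sum_\chi\widehat\Psi(\chi)\chi$ for its Fourier expansion. For $0<z\leq1$ put
$$\|\Psi\|_z=\sum_\chi z^{|\chi|}|\widehat\Psi(\chi)|,$$
where $|\chi|$ is again the number of non-principal components of $\chi$. This is a norm, and it is multiplicative on tensor products.
\end{notn}

\begin{lemma}\label{lem:dyadic} There are non-negative functions $g_0,g_1,\ldots$ and $g_1^+,g_2^+,\ldots$ on $\F^*$, almost all of them zero, such that $\|g_\nu\|_1\leq2$, $\|g_\nu^+\|_1\leq2$, and
$$\sum_{\nu\geq0}g_\nu=1_B,\qquad\sum_{\nu\geq s}g_\nu\leq g_s^+,\qquad q\,\EE g_s^+\leq2^{2-s}\qquad(s\geq1).$$
\end{lemma}

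\begin{proof} We construct finitely supported functions on $\mathbb Z$, and transfer them to $\F^*$ by summing over the fibres of $x\mapsto\varepsilon^x$. If $I,J$ are intervals of at most $Q-1$ integers, then the Cauchy--Schwarz inequality and Parseval's identity give $\|1_I*1_J\|_1\leq(|I||J|)^{1/2}$, where the convolution is taken with counting measure. In particular for $1\leq a\leq h$ the function
$$\Delta_a(x)=\max\{0,1-|x|/a\}=a^{-1}(1_{[0,a-1]}*1_{[1-a,0]})(x)$$
satisfies $\|\Delta_a\|_1\leq1$ and $q\,\EE\Delta_a=a/h$.

Let $\omega\geq0$ be the largest integer with $2^{\omega+1}\leq h+1$. For $0\leq\nu\leq\omega$ put $a_\nu=2^{\omega-\nu}$ and
$$\tau_\nu(x)=\min\Big\{1,\frac{x+1}{a_\nu},\frac{h-x}{a_\nu}\Big\}\qquad(0\leq x<h),$$
with $\tau_\nu=0$ elsewhere. Thus $\tau_\omega$ corresponds to $1_B$. Let
$$g_0=\tau_0=a_0^{-1}1_{[0,a_0-1]}*1_{[0,h-a_0]}.$$
Since $h+1<4a_0$ we have $\|g_0\|_1\leq\sqrt3$. For $1\leq\nu\leq\omega$ let
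\begin{align*}
g_\nu(x)&=\tau_\nu(x)-\tau_{\nu-1}(x)=\tfrac12\Delta_{a_\nu}(x+1-a_\nu)+\tfrac12\Delta_{a_\nu}(h-x-a_\nu),\\
g_\nu^+(x)&=\Delta_{a_{\nu-1}}(x+1)+\Delta_{a_{\nu-1}}(h-x),
\end{align*}
and let $g_\nu=g_\nu^+=0$ for $\nu>\omega$. For $1\leq s\leq\omega$ we have $\tau_\omega-\tau_{s-1}\leq g_s^+$ and $q\,\EE g_s^+=2a_{s-1}/h\leq2^{2-s}$. All the required properties follow.
\end{proof}

\begin{prop}\label{prop:box} There are real functions $\Psi^-\leq1_{B^N}\leq\Psi^+$ on $(\F^*)^N$ such that $|q^N\EE\Psi^\pm-1|\leq Q^{-1/2}$, and for every real number $0<u\leq N$ we have
$$q^N\sum_{|\chi|\leq u}|\widehat{\Psi^\pm}(\chi)|\leq2\left(510\,q\lambda\frac{N^2}{u^2}\right)^u.$$
\end{prop}

\begin{proof} For integers $m\geq0$ and $s\geq10$ we define functions $\Psi^\pm_{m,s}$ on $(\F^*)^m$ by $\Psi^\pm_{0,s}=1$ and
\begin{align*}
\Psi^-_{m,s}&=\sum_{0\leq\nu<s}g_\nu\otimes\Psi^-_{m-1,s-\nu+10},\\
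\Psi^+_{m,s}&=\sum_{0\leq\nu<s}g_\nu\otimes\Psi^+_{m-1,s-\nu+10}+g_s^+\otimes\Psi^+_{m-1,10}.
\end{align*}
Here $s$ is the dyadic depth still available: each coordinate uses up some of it, and then $10$ units are added. By induction $0\leq\Psi^-_{m,s}\leq1_{B^m}\leq\Psi^+_{m,s}$.

Put $\gamma_\nu=q\,\EE g_\nu$, $\gamma_s^+=q\,\EE g_s^+$ and $\theta_s=2^{-s/2}$. By Lemma~\ref{lem:dyadic} we have $\sum_\nu\gamma_\nu=1$ and $\gamma_\nu\leq2^{2-\nu}$. For $s\geq10$ we get
$$\sum_{\nu<s}\gamma_\nu\theta_{s-\nu+10}\leq\frac{\theta_s}8\sum_{\nu\geq0}2^{-\nu/2}\leq\frac{\theta_s}2,\qquad\sum_{\nu\geq s}\gamma_\nu\leq\gamma_s^+\leq\frac{\theta_s}8.$$
Consequently
\begin{gather}
\sum_{\nu<s}\gamma_\nu(1+\theta_{s-\nu+10})+\gamma_s^+(1+\theta_{10})\leq1+\theta_s,\label{eq:upper}\\
\sum_{\nu<s}\gamma_\nu(1-\theta_{s-\nu+10})\geq1-\theta_s.\notag
\end{gather}
By induction on $m$ these inequalities give
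\begin{equation}\label{eq:means}
1-\theta_s\leq q^m\EE\Psi^-_{m,s}\leq q^m\EE\Psi^+_{m,s}\leq1+\theta_s.
\end{equation}

Next let $0<z\leq1<y$ and put $\Lambda=1+4qz/(1-y^{-1})$. We claim that
\begin{equation}\label{eq:norms}
q^m\|\Psi^\pm_{m,s}\|_z\leq(1+\theta_s)y^{s+10m}\Lambda^m.
\end{equation}
This is clear for $m=0$. We have $q\|g_\nu\|_z\leq\gamma_\nu+2qz$ and $q\|g_s^+\|_z\leq\gamma^+_s+2qz$. So if the claim holds for $m-1$, then the left hand side of \eqref{eq:norms} is at most $y^{s+10m}\Lambda^{m-1}$ times
$$\sum_{\nu<s}(\gamma_\nu+2qz)(1+\theta_{s-\nu+10})y^{-\nu}+(\gamma_s^++2qz)(1+\theta_{10})y^{-s}.$$
By \eqref{eq:upper} this is at most $1+\theta_s+4qz\sum_{\nu\geq0}y^{-\nu}\leq(1+\theta_s)\Lambda$, which proves the claim.

Finally let $s=10+\lceil\log_2Q\rceil$ and $\Psi^\pm=\Psi^\pm_{N,s}$. The assertion about the means follows from \eqref{eq:means}. Put $H=s+10N$, and take
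$$y=1+\frac uH,\qquad z=\frac{u^2}{4qN(u+H)}.$$
Then $\Lambda=1+u/N$, so \eqref{eq:norms} gives $q^N\|\Psi^\pm\|_z\leq2e^{2u}$. Therefore
$$q^N\sum_{|\chi|\leq u}|\widehat{\Psi^\pm}(\chi)|\leq z^{-u}q^N\|\Psi^\pm\|_z\leq2\left(\frac{4e^2qN(u+H)}{u^2}\right)^u.$$
It remains to note that $u+H\leq17N\lambda$ and $68e^2<510$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counting}] A regular pair $v$ realises $f$ exactly when the point $P(v)=(f(\ux)^{-1}L_{\ux}(v))_{\ux\in X}$ lies in $B^N$. Hence $q^NR_f^\circ/Q^{n+1}$ lies between the two numbers
$$\frac{q^N}{Q^{n+1}}\sum_{v\textrm{ regular}}\Psi^\pm(P(v))
=q^N\EE\Psi^\pm+q^N\sum_\chi\widehat{\Psi^\pm}(\chi)\overline{\chi(f)}\,\Sigma'(\chi),$$
where $\chi(f)=\prod_{\ux}\chi_{\ux}(f(\ux))$. Split the last sum according to whether $|\chi|\leq N/d^2$ or not. We apply Theorem~\ref{thm:sums} to both parts, together with Proposition~\ref{prop:box} for $u=N/d^2$ and $u=N$ respectively. This shows that
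\begin{equation}\label{eq:final}
\begin{aligned}
\left|\frac{q^NR_f^\circ}{Q^{n+1}}-1\right|\leq Q^{-1/2}&+2DQ^{-1/2}(510q\lambda d^4)^{N/d^2}\\
&+2DQ^{-d/2}(510q\lambda)^N.
\end{aligned}
\end{equation}
Since $n\leq\log_2N$, we have $n\log(3D)=O((\log N)^4)=O(N)$. So $3D\leq C_0^{N/n}\leq C_0^{N/d}$ for an absolute constant $C_0$. Put $C=2550C_0$. As $d^{4/d}\leq5$, the first two terms on the right of \eqref{eq:final} add up to at most $\delta$. The third term is at most $\delta^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}] Take $d=d_0$. Then $d\geq\max\{1,\beta^2n/2000\}$, so $N/d=O(\kappa N/n)$ by Lemma~\ref{lem:beta}. Using $\log(1+x)\leq\log12+x/12$ we get
$$\log\delta\leq-\frac12\log Q+\frac Nd\log(12Cq)+\frac1{12}\log Q.$$
If $C_1$ is large enough, then the middle term is at most $\frac1{12}\log Q$, and also $Q>8$. So $\delta+\delta^d\leq2Q^{-1/3}<1$, which gives both claims.
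\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:least}] There are $q^N$ functions, and each of the $Q^{n+1}$ pairs realises at most one of them. This gives the lower bound.

Since $\log N=O(N/n)$, there is an absolute constant $C_3\geq C_1$ with $2^{C_3N/n}\geq N^2$. An admissible prime field with $p\geq q^{C_3N/n}$ then has $p\geq k_n^{4/3}$, so by Corollary~\ref{cor:range} it is universal for every $\varepsilon$. Put $M=Nq^{\lceil C_3N/n\rceil}$. By Linnik's theorem \cite[Chapter~18]{IK} there is a prime $p\equiv1\pmod M$ with $p\leq M^{O(1)}=q^{O(N/n)}$. The field $\F_p$ is admissible and $p>q^{C_3N/n}$, so the upper bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}] There are $Q^n$ pairs with $w_n=0$. On this hyperplane the $L_{\ux}$ restrict to $N/k_n\leq N/2$ distinct non-zero forms, so at least $Q^n-NQ^{n-1}/2\geq Q^n/2$ of these pairs realise some function. Such a function does not depend on $x_n$, so it is one of at most $q^{N/2}$ functions. One of these is therefore realised at least $Q^nq^{-N/2}/2$ times.
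\end{proof}

\end{document}
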